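\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\LB}{\mathit{LB}}
\newcommand{\LP}{\mathit{LP}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Rank Aggregation: Optimal Fractional Rankings\\ from the Majority Tournament}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several popular rank aggregation algorithms, among them MC4, Copeland's method and KwikSort, see only the majority tournament. Freund and Williamson showed that deterministic algorithms of this kind lose a factor of $2$ on three elements. We determine the loss exactly, for any number of elements, when the output may be a fractional ranking, that is, a feasible point of the standard linear programming relaxation. It is $\frac43$ for rank aggregation and $\frac73$ for weights that only satisfy $w_{ij}+w_{ji}=1$, and both factors are attained in polynomial time. For rank aggregation we also prove that the value of the relaxation is at most $\frac43$ times the sum of the minority weights, so that Condorcet's paradox is a worst case. These results rest on a structural theorem: in every tournament, the least-squares fractional cover of the directed triangles is already a fractional ranking. For randomized rules that must output a permutation we obtain the same factors on several classes of tournaments; the general case remains open. Finally, we raise the lower bound for Copeland's method, with arbitrary tie-breaking, from $2$ to $3$.
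\end{abstract}

\section{Introduction}

In the \emph{rank aggregation problem} we are given $m$ rankings of $n$ elements and look for a ranking whose total Kendall distance to them is as small as possible. Dwork, Kumar, Naor and Sivakumar \cite{Dwork} brought this problem from voting theory to computer science. If the output did not have to be transitive, it would be best to follow the majority on every pair. The resulting \emph{majority tournament} pays only the weight of the minority on each pair. Its cost, the \emph{pairwise bound} $\LB$, is the simplest lower bound on the optimal cost $\OPT$ \cite{DK}. A stronger bound is the value $\LP$ of the linear program given by the triangle inequalities \cite{ACN,CDK}, whose feasible points we call \emph{fractional rankings}. For the three cyclic shifts of three elements, which form Condorcet's paradox, we have $\OPT=\LP=\frac43\LB$.

Many algorithms use nothing but the majority tournament. Sorting by Copeland score is a $4$-approximation, as shown by Fagin, Kumar, Mahdian, Sivakumar and Vee \cite{FKMSV}. It is a $9$-approximation for general weights with $w_{ij}+w_{ji}=1$; see Phung and Hamel \cite{PH}. Ailon, Charikar and Newman \cite{ACN} proved the corresponding factors $2$ and $5$ for the randomized algorithm KwikSort. Ailon and Mohri \cite{AM} showed that, for every ranking $\pi$, the expected distance from the output of KwikSort to $\pi$ is at most twice the distance from the tournament to $\pi$. The Markov chain algorithm MC4 of \cite{Dwork} is also of this kind. It does very well in experiments \cite{SZ}, although Freund and Williamson \cite{FW} proved that it has no sublinear guarantee.

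With access to the input rankings one can do better. Van Zuylen and Williamson \cite{ZW} combine pivoting with the choice of an input ranking, and their analysis gives $\OPT\le\frac85\LB$. Ailon et al.\ \cite{ACN} prove $\OPT\le\frac43\LP$, and Kenyon-Mathieu and Schudy \cite{KS} give an approximation scheme.

Freund and Williamson also found an obstacle that is common to all deterministic algorithms that see only the tournament: when it is a directed triangle, they can be off by a factor of $2$. For randomized algorithms their example gives only $\frac43$. This leads to two related questions. How much is lost by forgetting the sizes of the majorities? And how far above the pairwise bound can transitivity push the cost? In both cases the issue is whether a large tournament, with many overlapping cycles, can be worse than a single triangle.

In this paper we answer both questions exactly for fractional rankings: the triangle is a worst case. We show that $\LP\le\frac43\LB$ on every input to rank aggregation. Moreover, from the tournament alone one can compute in polynomial time a fractional ranking that costs at most $\frac43\LB$ on \emph{every} input with that majority tournament. For general weights with $w_{ij}+w_{ji}=1$, the best factor obtainable from the tournament is $\frac73$. We know of no earlier published bound on $\LP/\LB$ below the $\frac85$ that follows from \cite{ZW}.

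The main step concerns tournaments only. Assign numbers to the arcs so that every directed triangle receives a total of at least $1$, and minimize the sum of their squares. This problem ignores longer cycles and transitive triples. We prove that its solution nevertheless satisfies all constraints of the linear program. It is therefore the fractional ranking nearest to the tournament, and it differs from the tournament by a nonnegative combination of directed triangles. Least squares and sums around triangles also appear in the work of Jiang, Lim, Yao and Ye \cite{JLYY}, who project pairwise data onto the linear space of score differences. Here the projection is onto a polytope, and the point is to identify which of its inequalities are needed.

A fractional ranking need not be an average of permutations, and we do not prove the bound $\frac43$ for permutations in general. We prove it, together with the bound $\frac73$, for randomized rules on two classes of tournaments. The first consists of those built by substitution from locally transitive tournaments and tournaments on at most five vertices. The second consists of those in which every permutation reverses at least a third of the arcs, which includes almost all tournaments. We also show $\OPT\le\frac43\LB$ for at most four input rankings.

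Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:prelim} gives the lower bounds, which need three elements, and a lemma about four elements. Section~\ref{sec:nearest} proves the structural theorem. We apply it to the pairwise bound in Section~\ref{sec:lp} and to rules that see only the tournament in Section~\ref{sec:rules}. Section~\ref{sec:perm} treats permutations, Section~\ref{sec:copeland} treats Copeland scores, and Section~\ref{sec:conc} discusses what remains open.

\section{Setting and Notation}\label{sec:notation}

Let $V$ be a set of $n$ elements. The Kendall distance $K(\sigma,\pi)$ counts the pairs that the permutations $\sigma$ and $\pi$ of $V$ order differently. By \emph{general weights} we mean numbers $w_{ij}\ge0$, for distinct $i,j\in V$, with $w_{ij}+w_{ji}=1$. As in \cite{FW}, the weights obey the \emph{probability constraints} if in addition $w_{ij}+w_{jk}\ge w_{ik}$ for all distinct $i,j,k$. The cost $c_G(\sigma)$ is the sum of $w_{ji}$ over the pairs for which $\sigma$ ranks $i$ above $j$, and $\OPT$ is its minimum.

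Given input rankings $\pi_1,\dots,\pi_m$, let $w_{ij}$ be the fraction that rank $i$ above $j$. These weights obey the probability constraints, and $c_G(\sigma)=\frac1m\sum_k K(\sigma,\pi_k)$.

The majority tournament $T=(V,A)$ contains the arc $(i,j)$ if $w_{ij}>\frac12$; ties are broken arbitrarily. For $(i,j)\in A$ we write $i\succ j$ and say that $i$ \emph{beats} $j$. Thus our arcs point from the winner to the loser, opposite to the convention of \cite{FW}.

A \emph{fractional ranking} is a family $p_{ij}$ that itself obeys the probability constraints. Its cost is $\sum_{i\ne j}p_{ij}w_{ji}$, and $\LP$ is the minimum of this cost. We describe $p$ by the amount by which it reverses each arc of $T$, that is, by the vector $z\in\mathbb R^A$ with $z_{ij}=p_{ji}$. Let $e_{ij}$ be the unit vector of the arc $(i,j)$. For every triple $s=\{a,b,c\}$ define
\[
\begin{array}{lll}
g_s=e_{ab}+e_{bc}+e_{ca},& r_s=1,&\text{if } a\succ b\succ c\succ a\quad(s\text{ is \emph{cyclic}}),\\[2pt]
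g_s=e_{ab}+e_{bc}-e_{ac},& r_s=0,&\text{if } a\succ b\succ c,\ a\succ c\quad(s\text{ is \emph{transitive}}),
\end{array}
\]
and put $u_s(z)=\ip{g_s}{z}-r_s$. In both cases $u_s(z)=p_{ba}+p_{cb}+p_{ac}-1$. The triangle inequalities on $s$ say that this number lies in $[0,1]$, so the set of fractional rankings is
\[
P(T)=\{z\in[0,1]^A:\ 0\le u_s(z)\le1\text{ for all triples } s\}.
\]
The integer points of $P(T)$ are exactly the vectors $b^\pi$, where $b^\pi$ indicates the arcs reversed by the permutation $\pi$. Their convex hull is denoted by $P_I(T)$. It consists of the vectors $\mathbb E[b^\sigma]$ for random permutations $\sigma$.

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$ norm. Then $K(\sigma,\pi)=\|b^\sigma-b^\pi\|_1$, and $\|b^\pi\|_1$ is the number of pairs on which $\pi$ and $T$ disagree. Let $y\in[0,\frac12]^A$ be the vector of minority weights, $y_{ij}=w_{ji}$, and let $\LB=\|y\|_1$. An arc $f$ contributes $(1-z_f)y_f+z_f(1-y_f)$ to the cost of $z\in P(T)$, so
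\begin{equation}\label{eq:cost}
c_G(z)=\LB+\|z\|_1-2\ip{y}{z}.
\end{equation}
In particular $\LB\le\LP\le\OPT$. The weights obey the probability constraints exactly when $y\in P(T)$. For rank aggregation, $y=\frac1m\sum_k b^{\pi_k}\in P_I(T)$.

A \emph{deterministic}, \emph{randomized} or \emph{fractional tournament rule} assigns to each tournament a permutation, a random permutation or a fractional ranking, respectively. It has \emph{factor} $\rho$ on a class of inputs if its (expected) cost is at most $\rho\cdot\OPT$ on each of them. Taking expectations turns a randomized rule into a fractional rule with the same factor.

\section{Preliminaries}\label{sec:prelim}

We begin with the lower bounds. The first example in the proof is that of Freund and Williamson \cite{FW}.

\begin{lemma}\label{lem:lower}
Already for $n=3$, every fractional or randomized tournament rule has factor at least $\frac43$ for rank aggregation and at least $\frac73$ for general weights. For deterministic rules the bounds are $2$ and $3$.
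\end{lemma}
\begin{proof}
Let $T$ be a directed triangle and let $z$ be the output, so that $\|z\|_1\ge1$. For each arc there is a permutation that reverses this arc and no other.

Let $f$ be an arc with $z_f$ largest. Take one copy of the permutation for $f$ and $k\ge1$ copies of each of the other two. The majority tournament is $T$. As $k\to\infty$, we have $\OPT\to1$ and $c_G(z)\to1+z_f$. This is at least $\frac43$, and it is $2$ if $z$ is integral.

Now let $f$ be an arc with $z_f$ smallest. Put $y_f=\frac12-\epsilon$, and $y=0$ on the other two arcs. As $\epsilon\to0$, we have $\OPT\to\frac12$ and $c_G(z)\to\frac12+\|z\|_1-z_f$. This is at least $\frac76$, and at least $\frac32$ if $z$ is integral.
\end{proof}

For general weights we will compare costs as follows.

\begin{lemma}\label{lem:compare}
For general weights, every permutation $\pi$ and every $z\in P(T)$ satisfy
\[
\|b^\pi\|_1\le2c_G(\pi)\qquad\text{and}\qquad c_G(z)\le c_G(\pi)+\|z\|_1-\ip{z}{b^\pi}.
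\]
\end{lemma}
\begin{proof}
If $\pi$ reverses the arc $f$, it pays $1-y_f\ge\frac12$, and $z$ pays at most $1-y_f$. Otherwise $\pi$ pays $y_f$, and $z$ pays at most $y_f+z_f$.
\end{proof}

For deterministic rules, a standard argument shows that Lemma~\ref{lem:lower} is tight if running time is ignored. Let $\sigma$ reverse as few arcs of $T$ as possible. Then $K(\sigma,\pi_k)\le2\|b^{\pi_k}\|_1$ for every input ranking, which gives $c_G(\sigma)\le2\LB$. For general weights, Lemma~\ref{lem:compare} gives the factor $3$. The fractional case needs a different idea, and its combinatorial part is the next lemma.

Let $t$ be a cyclic triple and $v\notin t$. We say that $v$ \emph{splits} $t$ if $v$ beats some but not all elements of $t$.

\begin{lemma}\label{lem:four}
Let $t$ be a cyclic triple, let $v\notin t$, and let $z\in\mathbb R^A$ satisfy $u_t(z)=0$. The three triples consisting of $v$ and two elements of $t$ can be named $s_0,s_1,s_2$ so that the following hold.
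\begin{enumerate}
\item[(a)] If $v$ does not split $t$, then $\ip{g_{s_i}}{g_t}=1$ for $i=0,1,2$, and
\[u_{s_0}(z)+u_{s_1}(z)+u_{s_2}(z)=1.\]
\item[(b)] If $v$ splits $t$, then $\ip{g_{s_0}}{g_t}=-1$, $\ip{g_{s_1}}{g_t}=\ip{g_{s_2}}{g_t}=1$, and
\[u_{s_0}(z)=u_{s_1}(z)+u_{s_2}(z).\]
\end{enumerate}
\end{lemma}
\begin{proof}
Each of the three triples shares exactly one arc with $t$. The inner product $\ip{g_{s_i}}{g_t}$ is the coefficient of this arc in $g_{s_i}$.

(a) All three triples are transitive. The one containing the arc $(a,b)$ of $t$ has the vector $e_{va}+e_{ab}-e_{vb}$ if $v$ beats all of $t$, and $e_{ab}+e_{bv}-e_{av}$ if $v$ beats none of $t$. In either case the coefficient of $(a,b)$ is $1$, and the three vectors sum to $g_t$. Since $\ip{g_t}{z}=1$, the claim follows.

(b) Going around $t$, we find an arc $(a,b)$ with $a\succ v\succ b$. Let $c$ be the third element of $t$, so that $b\succ c\succ a$. Put $s_0=\{a,v,b\}$, with $g_{s_0}=e_{av}+e_{vb}-e_{ab}$. Of the other two triples, one is transitive and one is cyclic; call them $s_1$ and $s_2$. Explicitly,
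\[
\begin{array}{lll}
g_{s_1}=e_{vb}+e_{bc}-e_{vc},& g_{s_2}=e_{av}+e_{vc}+e_{ca},&\text{if } v\succ c,\\[2pt]
g_{s_1}=e_{ca}+e_{av}-e_{cv},& g_{s_2}=e_{vb}+e_{bc}+e_{cv},&\text{if } c\succ v.
\end{array}
\]
The inner products are as stated. In both cases
\[
g_{s_0}+g_t=e_{av}+e_{vb}+e_{bc}+e_{ca}=g_{s_1}+g_{s_2}
\]
and $r_{s_0}+r_t=1=r_{s_1}+r_{s_2}$. Hence $u_{s_0}(z)+u_t(z)=u_{s_1}(z)+u_{s_2}(z)$.
\end{proof}

\section{The nearest fractional ranking}\label{sec:nearest}

For a tournament $T$, consider the program
\begin{equation}\label{eq:qp}
\text{minimize }\|z\|^2\text{ over }z\in\mathbb R^A\text{ subject to }\ip{g_t}{z}\ge1\text{ for every cyclic triple }t.
\end{equation}
The constant vector $\frac13$ is feasible, so there is a unique solution. We denote it by $q=q(T)$.

\begin{theorem}\label{thm:main}
For every tournament $T$, the vector $q$ belongs to $P(T)$, and hence is the point of $P(T)$ of least Euclidean norm. It is a nonnegative combination of the vectors $g_t$ of cyclic triples, and
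\[\|q\|_1=3\|q\|^2.\]
\end{theorem}
\begin{proof}
Write $u_s=u_s(q)$. The constraints of \eqref{eq:qp} are linear, so the Karush--Kuhn--Tucker conditions give multipliers $\lambda_t\ge0$, one for each cyclic triple, with
\[
q=\sum_t\lambda_tg_t,\qquad u_t=0\text{ whenever }\lambda_t>0.
\]
It follows that $q\ge0$, that $\|q\|_1=3\sum_t\lambda_t$, and that $\|q\|^2=\sum_t\lambda_t\ip{g_t}{q}=\sum_t\lambda_t$. Also $q\le1$, since lowering a larger coordinate to $1$ would preserve feasibility and decrease the norm. Every point of $P(T)$ is feasible for \eqref{eq:qp}, so it remains only to prove $0\le u_s\le1$ for all triples $s$.

Let $h:\mathbb R\to\mathbb R$ be any function with $h(0)=0$. We evaluate the inner product of $q$ with $\sum_sh(u_s)g_s$ in two ways and obtain
\[
\sum_s h(u_s)(u_s+r_s)=\sum_{t:\lambda_t>0}\lambda_t\sum_s h(u_s)\ip{g_s}{g_t}.
\]
In the inner sum, the term $s=t$ vanishes because $u_t=0$. So do the terms in which $s$ and $t$ share at most one element. We group the other triples by their element $v\notin t$. By Lemma~\ref{lem:four},
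\begin{equation}\label{eq:identity}
\sum_s h(u_s)(u_s+r_s)=\sum_{t:\lambda_t>0}\lambda_t\sum_{v\notin t}H(t,v),
\end{equation}
where, in the notation of that lemma,
\[
H(t,v)=\begin{cases}
h(u_{s_0})+h(u_{s_1})+h(u_{s_2})&\text{if $v$ does not split $t$},\\
h(u_{s_1})+h(u_{s_2})-h(u_{s_1}+u_{s_2})&\text{if $v$ splits $t$}.
\end{cases}
\]

First let $h(u)=1$ for $u<0$ and $h(u)=0$ otherwise. If a sum of two numbers is negative, then so is one of them. Thus $H(t,v)\ge0$ in both cases, and the right side of \eqref{eq:identity} is nonnegative. A triple with $u_s<0$ is transitive, because $q$ is feasible for \eqref{eq:qp}. The left side is therefore the sum of all negative $u_s$. We conclude that $u_s\ge0$ for all $s$.

Next let $h(u)=\max\{u-1,0\}$. If $v$ does not split $t$, then $u_{s_0},u_{s_1},u_{s_2}$ are nonnegative and sum to $1$, so $H(t,v)=0$. If $v$ splits $t$, then $H(t,v)\le0$, because $h(u)+h(u')\le h(u+u')$ for $u,u'\ge0$. The right side of \eqref{eq:identity} is now nonpositive. On the left, a triple contributes a positive amount if $u_s>1$ and nothing otherwise. We conclude that $u_s\le1$ for all $s$.
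\end{proof}

\section{The pairwise bound}\label{sec:lp}

We now bound the gap between $\LP$ and $\LB$ using the two fractional rankings $q$ and $y$. The first is good when the minorities are small, and the second when they are large. For rank aggregation, $y$ corresponds to picking an input ranking at random. The idea of balancing this choice against a second solution is due to Ailon et al.\ \cite{ACN}.

\begin{theorem}\label{thm:lp}
If the weights obey the probability constraints, then
\[
\LP-\LB\le\min\{\|y\|^2,\ \LB-2\|y\|^2\}.
\]
In particular $\LP\le\frac43\LB$, with equality for Condorcet's paradox.
\end{theorem}
\begin{proof}
We have $y\in P(T)$, and $q$ is the point of least norm in this convex set. Hence $\ip{y}{q}\ge\|q\|^2$ and $\|y\|\ge\|q\|$. By \eqref{eq:cost} and Theorem~\ref{thm:main},
\[
c_G(q)-\LB=3\|q\|^2-2\ip{y}{q}\le\|q\|^2\le\|y\|^2.
\]
By \eqref{eq:cost} again, $c_G(y)-\LB=\LB-2\|y\|^2$. The cost is an affine function, so the fractional ranking $\frac23q+\frac13y$ costs at most $\frac43\LB$.

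For Condorcet's paradox, $T$ is a directed triangle and $y=(\frac13,\frac13,\frac13)$. Then $\LB=1$, and every $z\in P(T)$ costs $1+\frac13\|z\|_1\ge\frac43$.
\end{proof}

\section{Ranking from the majority tournament}\label{sec:rules}

The point $\frac23q+\frac13y$ depends on the weights. We now show that a single point, depending only on $T$, works for all of them. For $\alpha>0$ let
\[
x^\alpha=\operatorname*{arg\,min}_{z\in P(T)}\ \|z\|^2+2\alpha\|z\|_1 .
\]
The function $\|z\|_1$ is linear on $P(T)$, so this is a strictly convex quadratic program with $O(n^3)$ linear constraints. For fixed rational $\alpha$ it can be solved exactly in polynomial time \cite{KTK}. We state the next lemma for a general convex set, since we will use it again for $P_I(T)$.

\begin{lemma}\label{lem:variational}
Let $C\subseteq P(T)$ be nonempty, closed and convex, let $\alpha>0$, and let $x$ minimize $\|z\|^2+2\alpha\|z\|_1$ over $C$.
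\begin{enumerate}
\item[(a)] If $q\in C$, then $\|x\|_1\le3\|x\|^2$.
\item[(b)] If $\|x\|_1\le3\|x\|^2$, then every $z\in C$ satisfies
\[\left(\alpha+\tfrac13\right)\|x\|_1\le\ip{x}{z}+\alpha\|z\|_1.\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By the choice of $x$ and Theorem~\ref{thm:main},
\[
\|x\|^2+2\alpha\|x\|_1\le\|q\|^2+2\alpha\|q\|_1=(1+6\alpha)\|q\|^2\le(1+6\alpha)\|x\|^2 .
\]
Subtract $\|x\|^2$ and divide by $2\alpha$.

(b) The derivative of the objective at $x$ in the direction $z-x$ is nonnegative. This says that $\ip{x}{z}+\alpha\|z\|_1\ge\|x\|^2+\alpha\|x\|_1$. The right side is at least $(\frac13+\alpha)\|x\|_1$.
\end{proof}

\begin{theorem}\label{thm:rule}
Let $T$ be any tournament.
\begin{enumerate}
\item[(a)] $c_G(x^{1/6})\le\frac43\LB\le\frac43\OPT$ for all weights that obey the probability constraints and have majority tournament $T$.
\item[(b)] $\|x^{1/6}-b^\pi\|_1\le\frac43\|b^\pi\|_1$ for every permutation $\pi$.
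\item[(c)] $c_G(x^{2/3})\le\frac73\OPT$ for all general weights with majority tournament $T$.
\end{enumerate}
Consequently, the best factor of a fractional tournament rule is exactly $\frac43$ for rank aggregation and exactly $\frac73$ for general weights. Both are attained in polynomial time.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main} we have $q\in P(T)$, so both parts of Lemma~\ref{lem:variational} apply with $C=P(T)$. For $x=x^{1/6}$ they give
\[
\|x\|_1-2\ip{x}{z}\le\tfrac13\|z\|_1\qquad\text{for all }z\in P(T).
\]
Taking $z=y$ and using \eqref{eq:cost} proves (a). Taking $z=b^\pi$ proves (b), since
\[\|x-b^\pi\|_1=\|b^\pi\|_1+\|x\|_1-2\ip{x}{b^\pi}.\]

For $x=x^{2/3}$ and an optimal permutation $\pi$, the lemma gives $\|x\|_1-\ip{x}{b^\pi}\le\frac23\|b^\pi\|_1$. By Lemma~\ref{lem:compare},
\[
c_G(x)\le\OPT+\tfrac23\|b^\pi\|_1\le\tfrac73\OPT .
\]
The matching lower bounds are those of Lemma~\ref{lem:lower}.
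\end{proof}

Part (b) does not require $T$ to come from majorities. For instance, $T$ may be the output of a pairwise classifier and $\pi$ an unknown true ranking, as in \cite{AM}. The cyclic predictions can then be replaced by numbers that satisfy all triangle inequalities, while the $\ell_1$ error grows by at most a third.

\section{From fractional rankings to permutations}\label{sec:perm}

Theorem~\ref{thm:lp} gives $\OPT\le\frac43\LB$ on every rank aggregation input whose linear program has an integral optimum. In this section we give conditions on the tournament alone, and then on the number of rankings alone, under which the bound $\frac43$ holds for permutations.

A tournament is \emph{locally transitive} if every cyclic triple is split by all other elements. Equivalently, all in-neighborhoods and out-neighborhoods are transitive.

\begin{lemma}\label{lem:local}
If $T$ is locally transitive, then $q(T)\in P_I(T)$.
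\end{lemma}
\begin{proof}
Use \eqref{eq:identity} with $h(u)=u$. Every $H(t,v)$ is zero, so $\sum_su_s(u_s+r_s)=0$. Since all $u_s$ are nonnegative, they are all zero. In particular every $\ip{g_s}{q}$ is an integer.

Fix $v\in V$. Put $\phi(v)=0$, $\phi(a)=q_{va}$ if $v\succ a$, and $\phi(a)=-q_{av}$ if $a\succ v$. For an arc $(a,b)$ let $k_{ab}=q_{ab}-\phi(b)+\phi(a)$. This number is $0$ if $v\in\{a,b\}$ and is $\pm\ip{g_{\{v,a,b\}}}{q}$ otherwise, so it is an integer. Choose $\theta$ uniformly from $[0,1)$ and set
\[
z_{ab}=k_{ab}+\lfloor\phi(b)+\theta\rfloor-\lfloor\phi(a)+\theta\rfloor .
\]
Then $\mathbb E[z]=q$. Each $z_{ab}$ is an integer with $|z_{ab}-q_{ab}|<1$, so $z\in\{0,1\}^A$. Finally, $z_{ab}-q_{ab}$ has the form $\psi(b)-\psi(a)$ for a function $\psi$ on $V$, and every vector of this form is orthogonal to all $g_s$. Hence $u_s(z)=0$ for all $s$. Thus $z$ is an integer point of $P(T)$, that is, a permutation.
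\end{proof}

Given a tournament $S$ on $\{1,\dots,\ell\}$ and disjoint nonempty tournaments $T_1,\dots,T_\ell$, the \emph{substitution} $S[T_1,\dots,T_\ell]$ has the blocks $T_1,\dots,T_\ell$. Every element of $T_i$ beats every element of $T_j$ when $i$ beats $j$ in $S$. Let $\mathcal C$ be the smallest class that contains the one-vertex tournament and contains $S[T_1,\dots,T_\ell]$ whenever all $T_i$ are in $\mathcal C$ and $S$ either is locally transitive or has at most five vertices. We use the theorem of Dridi \cite{Dridi} that on at most five elements every fractional ranking is a convex combination of permutations.

\begin{lemma}\label{lem:class}
If $T\in\mathcal C$, then $q(T)\in P_I(T)$.
\end{lemma}
\begin{proof}
We use induction on the construction of $T=S[T_1,\dots,T_\ell]$. A triple with exactly two elements in one block is transitive. Therefore \eqref{eq:qp} separates into the programs for the blocks, with solutions $q(T_i)$, and one program for the arcs between blocks. The latter does not depend on the arcs inside the blocks, and it is invariant under permuting the elements of a block. Its unique solution is thus constant on the arcs between any two given blocks. This defines a vector $\bar q$ on the arcs of $S$, which is the restriction of $q(T)$ to one element from each block.

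We claim that $\bar q\in P_I(S)$. By Theorem~\ref{thm:main} we have $\bar q\in P(S)$, which suffices if $\ell\le5$. If $S$ is locally transitive, make every block transitive. This does not change $\bar q$, and the new tournament is locally transitive. Indeed, each of its cyclic triples meets three different blocks. Any other element of these blocks splits the triple, and so does any element of a fourth block, because $S$ is locally transitive. The claim now follows from Lemma~\ref{lem:local} by restriction.

Order the blocks by a random permutation with mean $\bar q$. Order each block $T_i$ by a random permutation with mean $q(T_i)$, which exists by induction. The resulting permutation has mean $q(T)$.
\end{proof}

\begin{theorem}\label{thm:perm}
Suppose that $T\in\mathcal C$, or that every permutation reverses at least a third of the arcs of $T$. Then there are random permutations $\sigma$ and $\sigma'$, whose distributions depend only on $T$, with the following properties.
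\begin{enumerate}
\item[(a)] $\mathbb E[c_G(\sigma)]\le\frac43\LB$ for every rank aggregation input with majority tournament $T$.
\item[(b)] $\mathbb E[K(\sigma,\pi)]\le\frac43\|b^\pi\|_1$ for every permutation $\pi$.
\item[(c)] $\mathbb E[c_G(\sigma')]\le\frac73\OPT$ for all general weights with majority tournament $T$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $x$ be the minimizer in Lemma~\ref{lem:variational} for $C=P_I(T)$ and some $\alpha>0$. If $T\in\mathcal C$, then $\|x\|_1\le3\|x\|^2$ by Lemmas~\ref{lem:class} and~\ref{lem:variational}(a). In the other case $\|x\|_1\ge|A|/3$, and the Cauchy--Schwarz inequality gives $\|x\|^2\ge\|x\|_1^2/|A|\ge\|x\|_1/3$. So Lemma~\ref{lem:variational}(b) applies in both cases.

Choose $\sigma$ and $\sigma'$ with means equal to the minimizers for $\alpha=\frac16$ and $\alpha=\frac23$. The proof of Theorem~\ref{thm:rule} now applies unchanged, since the vectors $y$ and $b^\pi$ that are substituted for $z$ lie in $P_I(T)$.
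\end{proof}

In almost all tournaments every permutation reverses a fraction $\frac12-o(1)$ of the arcs \cite{EM}, so the second condition holds for them. We make no claim about the time needed to sample $\sigma$ or $\sigma'$.

For few input rankings no condition on $T$ is needed. Here we use a theorem of Chudnovsky, Seymour and Sullivan \cite{CSS}: a simple digraph with no directed cycle of length at most three can be made acyclic by deleting at most as many arcs as it has unordered pairs of nonadjacent vertices.

\begin{theorem}
For rank aggregation with $m\le4$ input rankings, $\OPT\le\frac43\LB$.
\end{theorem}
\begin{proof}
Since $y\in P_I(T)$, we have $\OPT-\LB\le\sum_fy_f(1-2y_f)$. If $m\le3$, every nonzero $y_f$ is at least $\frac13$, and the result follows.

Let $m=4$. Let $d$ pairs be decided by three votes to one, and let $\tau$ pairs be tied. Then $\LB=\frac d4+\frac\tau2$, and the bound above reads $\OPT-\LB\le\frac d8$.

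The digraph $D$ of strict majorities has no directed triangle, since the values of $y$ on it would sum to at most $\frac34$. Let $\sigma$ reverse as few arcs of $D$ as possible. By \cite{CSS}, it reverses at most $\tau$ of them. We claim that it reverses no unanimous arc $(i,j)$. For such an arc, $(k,i)\in D$ implies $(k,j)\in D$, and $(j,k)\in D$ implies $(i,k)\in D$. If $\sigma$ ranked $j$ above $i$, exchanging them would therefore not increase the number of reversed arcs at any element $k$ between them, and it would repair $(i,j)$. This proves the claim.

Each reversed arc of $D$ thus adds $\frac12$ to the cost, so $\OPT-\LB\le\frac\tau2$. Combining the two bounds gives $\OPT-\LB\le\frac23\cdot\frac d8+\frac13\cdot\frac\tau2=\frac13\LB$.
\end{proof}

\section{Sorting by Copeland score}\label{sec:copeland}

The Copeland score of $i$ is the number of elements that $i$ beats. The corresponding score in a fractional ranking $p$ is $\sum_jp_{ij}$. Passing to the nearest fractional ranking leaves these scores unchanged.

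\begin{corollary}
Let $p$ be the fractional ranking nearest to $T$ in Euclidean distance. Then $\sum_jp_{ij}$ is the Copeland score of $i$, for every $i$. Moreover $p_{ij}=1$ for every arc $(i,j)$ that lies in no directed triangle.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, $p$ is described by $q=\sum_t\lambda_tg_t$, where the sum is over cyclic triples. This vector vanishes on arcs that lie in no directed triangle. Its sum over the arcs leaving $i$ equals its sum over the arcs entering $i$. Hence
\[
\sum_jp_{ij}=\sum_{j:i\succ j}(1-q_{ij})+\sum_{j:j\succ i}q_{ji}=|\{j:i\succ j\}|.\qedhere
\]
\end{proof}

The scores alone, however, do not even achieve the deterministic factor $2$. Recall from \cite{FW} that MC4$_\delta$ sorts by the stationary distribution of the chain that moves from $i$ to $j\ne i$ with probability $\frac1n$ if $j\succ i$ and with probability $\frac\delta n$ otherwise. As in that paper, ties in the sorting are broken arbitrarily. The next theorem improves its lower bound of $2$ for both methods.

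\begin{theorem}
With arbitrary tie-breaking, neither sorting by Copeland score nor MC4$_\delta$, for any $\delta\in[0,1)$, has a factor below $3$ for rank aggregation.
\end{theorem}
\begin{proof}
Let $n=2k+1$ and $V=\mathbb Z_n$, and let $\rho_a=(a,a+1,\dots,a-1)$. The input consists of one copy of every $\rho_a$ and $N$ further copies of each of $\rho_0$ and $\rho_{k+1}$.

For $1\le d\le k$, the ranking $\rho_a$ puts $i+d$ above $i$ exactly when $a\in\{i+1,\dots,i+d\}$. This set cannot contain both $0$ and $k+1$. So at most $N+k$ of the $2N+2k+1$ rankings put $i+d$ above $i$, and therefore $i\succ i+d$. All Copeland scores are equal to $k$, and by symmetry the stationary distribution of MC4$_\delta$ is uniform. Both methods may thus return the reverse of $\rho_0$.

The rankings $\rho_0$ and $\rho_{k+1}$ disagree on $k(k+1)$ pairs and agree on the other $k^2$. As $N\to\infty$, the cost of $\rho_0$ tends to $k(k+1)/2$, and the cost of its reverse tends to $k^2+k(k+1)/2$. The ratio is $3-\frac2{k+1}$.
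\end{proof}

\section{Conclusion}\label{sec:conc}

For fractional rankings, a single directed triangle is a worst case both for the gap above the pairwise bound and for the loss from seeing only the majority tournament. The main question left open is whether Theorem~\ref{thm:perm} holds for all tournaments, and in particular whether $\OPT\le\frac43\LB$ for every rank aggregation input. By Lemma~\ref{lem:variational}(b), it would be enough to show that the minimizers over $P_I(T)$ always satisfy $\|x\|_1\le3\|x\|^2$. By Theorem~\ref{thm:lp}, any input with $\OPT>\frac43\LB$ must have $\OPT>\LP$.

A proof of $\OPT\le\frac43\LB$ would have to use that the weights come from rankings. The constant vector $y=\frac13$ lies in $P(T)$ for every $T$, and by \cite{EM} it gives $\OPT=(\frac32-o(1))\LB$ for almost all tournaments. It also remains to find the exact factor of Copeland's method, which now lies between $3$ and $4$.

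\end{document}
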